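# Global error bounds for piecewise convex polynomials with varying right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract** Hoffman's constant for a system $Ax\le b$ does not depend on $b$. We study how much of this uniformity survives for piecewise convex polynomials of degree at most $d$, $d\ge2$, whose pieces are convex on the whole space. If the function itself is convex, we show that a point of $\{x:Ax\le b\}$ whose value exceeds a feasible level by $\Delta$ lies within distance $C\big(\Delta+(1+\|b\|)^{\max\{d/4-1,0\}}\Delta^{1/d}\big)$ of the constrained sublevel set. The constant $C$ is independent of $b$ and of the level. For nonconvex functions, the best constant is determined by the local minimizers up to a uniformly bounded additive term. The power of $\|b\|$ is optimal whenever $4$ divides $d$. The bound is free of $b$ up to degree four, and a convex sextic shows that such a bound fails in degree six.

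**Keywords** Error bound · Piecewise convex polynomial · Hoffman constant · Sensitivity analysis

**Mathematics Subject Classification** 90C31 · 90C25 · 65K10

## 1 Introduction

Given a function $f:\mathbb R^n\to\mathbb R$ and a matrix $A$ with $n$ columns, put
$$P(b):=\{x:Ax\le b\},\qquad S(b,\lambda):=\{x\in P(b):f(x)\le\lambda\}.$$
A Hölder-type global error bound for a nonempty set $S(b,\lambda)$ is an inequality
$$\operatorname{dist}(x,S(b,\lambda))\le\tau\big([f(x)-\lambda]_++[f(x)-\lambda]_+^{\delta}\big)\quad\text{for all }x\in P(b),\tag{1.1}$$
where $\tau,\delta>0$ and $[\alpha]_+=\max\{\alpha,0\}$. In sensitivity analysis the data $b$ and $\lambda$ move, so one needs to know how $\tau$ depends on them.

For affine $f$, Hoffman [6] obtained $\delta=1$ with one constant for all $b$ and $\lambda$. W. Li [8] obtained $\delta=1/2$ for convex piecewise quadratic functions. G. Li [7, Theorem 3.1] proved (1.1) with $\delta=((d-1)^n+1)^{-1}$ for a convex polynomial of degree $d$ on a fixed polyhedron. His main theorem [7, Theorem 3.2] states that a piecewise convex polynomial has a global error bound with this exponent if and only if $f(x)\to+\infty$ whenever the distance from $x$ to the solution set tends to infinity. Systems of convex polynomials were treated in [2,10].

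The exponent has since been improved. Using an estimate of Yang [12, Theorem 4.3], Yi, Li and Pong [13] proved local error bounds with exponent $d^{-\min\{m,n\}}$ for $m$ convex polynomial inequalities, and hence $1/d$ for one inequality. We therefore do not claim the exponent $1/d$ as new. The results of [7,13] concern a fixed system, and they do not control $\tau$ as $b$ and $\lambda$ vary.

This paper strengthens the two theorems of [7] by supplying that control. For $d\ge2$ define
$$\sigma(d):=\max\Big\{\frac d4-1,\,0\Big\},\qquad\psi_b(\Delta):=\Delta+(1+\|b\|)^{\sigma(d)}\Delta^{1/d}.$$
Let $f$ be a piecewise convex polynomial of degree at most $d$ (Definition 2.1). When $f$ is convex, we find a single constant $C$ such that
$$\operatorname{dist}(x,S(b,\lambda))\le C\,\psi_b\big([f(x)-\lambda]_+\big)\quad\text{whenever }x\in P(b),\ S(b,\lambda)\ne\emptyset.\tag{1.2}$$
When $f$ is not convex, the best constant in (1.2) exceeds the best constant over the local minimizers by a uniformly bounded amount. The characterization in [7] follows from this estimate.

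For $d\le4$ the function $\psi_b$ does not depend on $b$, so Hoffman's uniformity extends to convex piecewise quartics of this kind. We show that it fails for a convex polynomial of degree six. We also show that, for every $d\ge 8$ divisible by four, one convex polynomial in four variables attains the exponents $\sigma(d)$ and $1/d$ simultaneously.

Section 2 fixes notation and recalls three lemmas. Section 3 proves the error bounds and their sharpness. Section 4 records what remains open.

## 2 Preliminaries

Norms and distances are Euclidean, $[f\le\lambda]:=\{x:f(x)\le\lambda\}$, and $d\ge2$ is an integer. The letter $C$ denotes positive constants that may change from line to line. They may depend on $d$, on $A$ and on the function under study, but never on $b$, $\lambda$ or the points considered.

**Definition 2.1** A function $f:\mathbb R^n\to\mathbb R$ is a *piecewise convex polynomial* of degree at most $d$ if there are polyhedra $P_1,\dots,P_k$ covering $\mathbb R^n$ and polynomials $f_1,\dots,f_k$ of degree at most $d$, each convex on $\mathbb R^n$, with $f=f_j$ on $P_j$.

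This is the form in which the definition is used in the proofs of [7]. Such an $f$ is continuous but need not be convex.

**Lemma 2.1** ([6]) *For each matrix $M$ there is $\theta>0$ such that*
$$\operatorname{dist}(x,\{z:Mz\le q\})\le\theta\,\|[Mx-q]_+\|$$
*for all $x$ and all $q$ for which $Mz\le q$ is solvable.*

**Lemma 2.2** ([1]) *A convex polynomial that is bounded below on a nonempty polyhedron attains its infimum there.*

Estimates of the following kind go back at least to Bruna, Nagel and Wainger [3].

**Lemma 2.3** *There is $\gamma>0$, depending only on $d$, such that every convex polynomial $p(t)=\sum_{i=2}^da_it^i$ satisfies $\sum_i|a_i|\le\gamma p(1)$. In particular, $p(t)\le\gamma\max\{t^2,|t|^d\}\,p(1)$ for all $t\in\mathbb R$.*

*Proof* We have $0\le p\le p(1)$ on $[0,1]$, and all norms on the polynomials of degree at most $d$ are equivalent. □

## 3 Global error bound results

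### 3.1 Convex polynomials over varying polyhedral constraints

In this subsection $g$ is a convex polynomial on $\mathbb R^n$ of degree at most $d$. Set
$$c:=\nabla g(0),\qquad h(x):=g(x)-g(0)-c^Tx,\qquad Q:=\nabla^2h(0),$$
$$D(x,y):=g(x)-g(y)-\nabla g(y)^T(x-y)=h(x)-h(y)-\nabla h(y)^T(x-y).$$
Then $h\ge0$, $D\ge0$, and $Q$ is positive semidefinite.

It is known that $h$ grows at least quadratically modulo its directions of constancy; see [11, Theorem 1.3]. We need a refinement: after an exactly quadratic part is split off, the growth is at least quartic.

**Lemma 3.1** *There is a decomposition $\mathbb R^n=V\oplus W$ such that*
$$h(v+w)=\tfrac12v^TQv+h(w),\qquad\|w\|^4\le C(1+h(w))\qquad(v\in V,\ w\in W).$$
*If $d\le3$, then $W=\{0\}$.*

*Proof* Let $V$ be the subspace of all $v$ for which $x\mapsto\nabla h(x)^Tv$ is affine. Since $\nabla h(0)=0$, this function equals $x^TQv$. Integration gives
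$$h(x+v)=h(x)+x^TQv+\tfrac12v^TQv\qquad(v\in V).$$
Let $V'=\{x:x^TQv=0\text{ for all }v\in V\}$. For each $x$, the nonnegative quadratic $v\mapsto(x-v)^TQ(x-v)$ has a minimizer on $V$, and $x-v\in V'$ at that minimizer. Hence $V+V'=\mathbb R^n$. Choose a complement $W\subseteq V'$ of $V$. This gives the identity.

Suppose that $w\in W$ and that $t\mapsto h(tw)$ has degree at most three. This polynomial is nonnegative and vanishes at $0$, so it equals $t^2h(w)$. By convexity,
$$0\le h(x+tw)\le\tfrac12h(2x)+2t^2h(w)\quad\text{for all }x,t.$$
Therefore $h(x+tw)=h(x)+t\nabla h(x)^Tw+t^2\alpha(x)$, where the polynomial $\alpha$ satisfies $0\le\alpha\le2h(w)$ and so is constant. Thus $h+t\nabla h^Tw$ is convex for every $t$. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that $\nabla h^Tw$ is affine. Hence $w\in V\cap W=\{0\}$, which also proves the last assertion.

Let $h_i$ be the homogeneous part of $h$ of degree $i$. By the preceding paragraph and compactness, $\sum_{i\ge4}|h_i|\ge\epsilon$ on the unit sphere of $W$ for some $\epsilon>0$. For $w\in W$ with $\|w\|\ge1$, Lemma 2.3 gives $\epsilon\|w\|^4\le\sum_i|h_i(w)|\le\gamma h(w)$. □

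Write $x=x_V+x_W$ accordingly, and define the linear map $Bx:=(Q^{1/2}x_V,x_W)$. By Lemma 3.1,
$$\|Bx\|^2\le C(1+h(x)),\qquad h(x+v)=h(x)\ \text{ whenever }Bv=0.\tag{3.1}$$

**Proposition 3.1** *For all $x,y\in\mathbb R^n$ and all $\Delta\ge D(x,y)$,*
$$\|B(x-y)\|\le C\big(\Delta+(1+h(y))^{\sigma(d)/d}\Delta^{1/d}\big).$$

*Proof* We may take $\Delta>0$. Put $u=x-y$ and $E=1+h(y)$. Lemma 3.1 gives $D(x,y)=\frac12u_V^TQu_V+D(x_W,y_W)$, so $\|Q^{1/2}u_V\|\le(2\Delta)^{1/2}$. Since $\Delta^{1/2}\le\Delta+\Delta^{1/d}$, it remains to estimate $u_W$, and we may assume $d\ge4$.

Define $t>0$ by $\gamma\max\{t^2,t^d\}\Delta=E$, and choose the sign for which $\pm\nabla h(y)^Tu\le0$. Lemma 2.3, applied to $s\mapsto D(y+su,y)$, yields
$$h(y\pm tu)\le h(y)+D(y\pm tu,y)\le h(y)+E.$$
By Lemma 3.1, both $y_W$ and $y_W\pm tu_W$ have norm at most $CE^{1/4}$. Consequently
$$\|u_W\|\le\frac{CE^{1/4}}t=CE^{1/4}\max\Big\{\Big(\frac{\gamma\Delta}E\Big)^{1/2},\Big(\frac{\gamma\Delta}E\Big)^{1/d}\Big\}\le C\big(\Delta^{1/2}+E^{1/4-1/d}\Delta^{1/d}\big).$$
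Finally, $1/4-1/d=\sigma(d)/d$. □

If $g$ is strictly convex, then $B$ is injective. So Proposition 3.1 shows that every strictly convex quartic is uniformly convex. For positive definite convex quartic forms this is due to Dragomir and Nesterov [5, Proposition 3.3].

In the next proof, the use of Hoffman's lemma for the combined data $(A,B,c)$ follows Luo and Tseng [9]. The splitting (3.2) is a variant of the decomposition used in the proximity theorems of [4].

**Theorem 3.1** *Let $g$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$, and let $A$ be a matrix. There is $C>0$ such that*
$$\operatorname{dist}(x,P(b)\cap[g\le\lambda])\le C\,\psi_b\big([g(x)-\lambda]_+\big)$$
*for all $b,\lambda$ with $P(b)\cap[g\le\lambda]\ne\emptyset$ and all $x\in P(b)$.*

*Proof* Assume $g(x)>\lambda$, and pick $\bar x\in P(b)\cap[g\le\lambda]$. Lemma 2.1 provides $x^0\in P(b)$ with $\|x^0\|\le C\|b\|$. Take $N$ so large that
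$$P':=\{z\in P(b):c^Tz\ge-N\}$$
contains $x$, $\bar x$ and $x^0$. The matrix defining $P'$ does not depend on $b$ or $N$. Since $g\ge g(0)-N$ on $P'$, Lemma 2.2 gives a minimizer $y$ of $g$ on $P'$, and $g(y)\le\lambda$.

For each $z\in P'$ there is a vector $v$ with
$$Bv=0,\quad y+v\in P',\quad z-v\in P',\quad\|z-y-v\|\le C\|B(z-y)\|.\tag{3.2}$$
Indeed, the first three conditions form a linear system in $v$ with a fixed matrix. It is solved by $0$, and $z-y$ can violate only its first condition. So Lemma 2.1 applies.

First take $z=x^0$ in (3.2). From $g(y)\le g(x^0-v)$ and (3.1) we get
$$h(y)\le h(x^0)+c^T(x^0-y-v)\le h(x^0)+C(1+h(x^0))^{1/2}+C(1+h(y))^{1/2}.$$
Hence
$$1+h(y)\le C(1+h(x^0))\le C(1+\|b\|)^d.\tag{3.3}$$

Now take $z=x$ in (3.2), and put $\Delta=g(x)-g(y)>0$. Optimality gives $\nabla g(y)^T(z'-y)\ge0$ for all $z'\in P'$. The choice $z'=x$ shows that $D(x,y)\le\Delta$. The choice $z'=x-v$, together with (3.1) and convexity, shows that
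$$c^Tv=\nabla g(y)^Tv\le\nabla g(y)^T(x-y)\le\Delta.$$
The system $Bv'=0$, $y+v'\in P'$, $c^Tv'\le0$ is solved by $0$. By Lemma 2.1 it has a solution with $\|v-v'\|\le C\Delta$. The point $y'=y+v'$ lies in $P(b)$ and satisfies $g(y')\le g(y)$. By (3.2), (3.3) and Proposition 3.1,
$$\|x-y'\|\le C\big(\|B(x-y)\|+\Delta\big)\le C\psi_b(\Delta).$$

Let $\eta=(g(x)-\lambda)/\Delta\in(0,1]$. By convexity, $x+\eta(y'-x)\in P(b)\cap[g\le\lambda]$. The distance from $x$ to this point is at most $C\eta\,\psi_b(\Delta)\le C\psi_b(\eta\Delta)$, as required. □

**Example 3.1** Convexity on the constraint set alone is not enough. The quartic $x_1^2(1+x_2^2)$ is convex on the strip $|x_2|\le1/2$. Under the further constraint $x_1=\epsilon>0$, its only minimizer is $(\epsilon,0)$. The point $(\epsilon,1/2)$ is at distance $1/2$ from it, but its value exceeds the minimum by only $\epsilon^2/4$.

### 3.2 Piecewise convex polynomials

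Let $f$ be as in Definition 2.1. We pass from one piece to several by descending through the pieces.

**Proposition 3.2** *Let $x\in P(b)$ and $f(x)>\lambda$. There is $z\in P(b)$ with*
$$f(z)\le f(x),\qquad\|x-z\|\le C\,\psi_b(f(x)-\lambda),$$
*such that $z\in S(b,\lambda)$ or $z$ is a local minimizer of $f$ on $P(b)$.*

*Proof* Let $m_j$ be the infimum of $f_j$ on $P(b)\cap P_j$. Start from $z=x$. As long as $f(z)>\lambda$ and some index $j$ satisfies $z\in P_j$ and $m_j<f(z)$, replace $z$ by its projection onto
$$P(b)\cap P_j\cap[f_j\le\max\{\lambda,m_j\}].$$
This set is nonempty, by Lemma 2.2 if $m_j$ is finite and trivially if $m_j=-\infty$.

Each step decreases $f$. The polyhedron $P(b)\cap P_j$ has a fixed matrix and a right-hand side of norm at most $\|b\|+C$. So by Theorem 3.1 each step has length at most $C\psi_b(f(x)-\lambda)$. After a step with index $j$ we have $f(z)\le\lambda$ or $f(z)=m_j$, so $j$ is never used again. The process therefore ends after at most $k$ steps.

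If $f(z)>\lambda$ at the end, then $f(z)=m_j$ for every $j$ with $z\in P_j$. These polyhedra cover a neighborhood of $z$, so $z$ is a local minimizer on $P(b)$. □

For $S(b,\lambda)\neq\emptyset$, the best constant in (1.2) is
$$\tau(b,\lambda):=\sup\Big\{\frac{\operatorname{dist}(x,S(b,\lambda))}{\psi_b(f(x)-\lambda)}:\ x\in P(b),\ f(x)>\lambda\Big\}.$$
Let $\mu(b,\lambda)$ be the same supremum restricted to local minimizers of $f$ on $P(b)$. We set $\sup\emptyset=0$. The following is our main result.

**Theorem 3.2** *Let $f$ be a piecewise convex polynomial of degree at most $d$, and let $A$ be a matrix. There is $C>0$ such that*
$$\mu(b,\lambda)\le\tau(b,\lambda)\le\mu(b,\lambda)+C\tag{3.4}$$
*for all $b,\lambda$ with $S(b,\lambda)\ne\emptyset$. For each such pair, the following are equivalent:*

1. *along sequences in $P(b)$, $\operatorname{dist}(x,S(b,\lambda))\to+\infty$ implies $f(x)\to+\infty$;*
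2. $\mu(b,\lambda)<+\infty$;
3. $\tau(b,\lambda)<+\infty$.

*Proof* The first inequality is clear. For the second, assume $\mu(b,\lambda)<\infty$ and take $x,z$ as in Proposition 3.2. Since $\psi_b$ is increasing,
$$\operatorname{dist}(x,S(b,\lambda))\le\|x-z\|+\operatorname{dist}(z,S(b,\lambda))\le\big(C+\mu(b,\lambda)\big)\psi_b(f(x)-\lambda).$$
This proves (3.4) and (2) ⇒ (3). The implication (3) ⇒ (1) is immediate.

Assume (1). Then $\operatorname{dist}(\cdot,S(b,\lambda))$ is bounded on each sublevel set of $f$ in $P(b)$. A local minimizer lying in $P_j$ minimizes the convex function $f_j$ on $P(b)\cap P_j$. Hence $f$ takes at most $k$ values at local minimizers, and (2) follows. □

For $d\ge2$, the choice $A=0$, $b=0$, $\lambda=0$ recovers [7, Theorem 3.2], because $\Delta^{1/d}\le\Delta+\Delta^{1/\kappa}$ for $\kappa=(d-1)^n+1\ge d$.

The term $\mu$ cannot be omitted from (3.4). For $f(x)=\min\{|x|,2-x\}$ on $\mathbb R$, condition (1) holds at every level, but the local minimizer $0$ forces $\tau\to\infty$ as $\lambda\uparrow0$.

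**Corollary 3.1** *If $f$ in Theorem 3.2 is convex, then (1.2) holds. If moreover $d\le4$, then (1.1) holds with $\delta=1/d$ and one constant $\tau$ for all $b,\lambda$ with $S(b,\lambda)\neq\emptyset$.*

*Proof* Local minimizers are global, so they belong to $S(b,\lambda)$. Thus $\mu(b,\lambda)=0$. □

The pieces may also move with the parameter.

**Corollary 3.2** *Let $F(x,b)$ be a piecewise convex polynomial of degree at most $d$ in $(x,b)$, and suppose that $F$ is convex. There is $C>0$ such that*
$$\operatorname{dist}(x,[F(\cdot,b)\le\lambda])\le C\,\psi_b\big([F(x,b)-\lambda]_+\big)$$
*for all $x\in\mathbb R^n$ and all $b,\lambda$ with $[F(\cdot,b)\le\lambda]\neq\emptyset$.*

*Proof* Apply Corollary 3.1 to $F(x,y)$ with the constraints $y\le b$ and $-y\le-b$. □

For instance, let $p$ be a convex polynomial of degree at most four and let $\alpha\in\{2,4\}$. The penalty functions $p(x)+\|[Ax-b]_+\|^\alpha$, of the type considered in [7], then share one error bound constant for all $b$ and all feasible levels.

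### 3.3 Sharpness of the dependence on the right-hand side

In this subsection, dots denote derivatives along an arbitrary affinely parametrized line. Thus a polynomial $g$ is convex if and only if $\ddot g\ge0$ always. Constants do not depend on the point or the direction.

Both constructions use the nonnegative quartic
$$q(x,u):=x^4-4xu^3+3u^4=(x-u)^2\big((x+u)^2+2u^2\big).$$
If $x$ is a coordinate, $u$ is a polynomial and $e=x-u$, direct differentiation gives
$$\ddot q=12(x\dot x-u\dot u)^2+24u\dot u\,e\dot e-12u^2e\,\ddot u.\tag{3.5}$$

**Theorem 3.3** *Let $d=4m$ with an integer $m\ge2$. There are a convex polynomial $g(x_1,x_2,s,t)$ of degree $d$ and $\epsilon>0$ with the following property. For every $\beta>0$, $g$ has a unique minimizer $y$ on the hyperplane $\{s=\beta\}$. For every $\Delta>0$, this hyperplane contains a point $x$ with*
$$g(x)-g(y)=\Delta,\qquad\|x-y\|\ge\epsilon\,\beta^{d/4-1}\Delta^{1/d}.$$

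The hyperplane is $P(b)$ with $b=(\beta,-\beta)$. Hence, for these $d$, the exponent $\sigma(d)$ in (1.2) cannot be decreased, and $1/d$ cannot be increased.

*Proof* Let $a=2\lfloor m/2\rfloor$ and $r=(s^2+t^2)^{1/2}$. Put
$$u_1=s^{m-1}t,\qquad u_2=s^at^{m-a},\qquad e_i=x_i-u_i,\qquad\phi_i=q(x_i,u_i)+K_1r^{2m}e_i^2,$$
where $K_1=6m^2+6m+2$. With $\chi=-t^{3m}e_2$, define
$$g=\phi_1+\phi_2+K_2\chi+K_3(s^d+t^d).$$
This polynomial has degree at most $d$. We choose $K_2,K_3>0$ so that it is convex. By continuity it suffices to consider $r>0$. Set $\nu=(\dot s^2+\dot t^2)^{1/2}$ and
$$Y_i=r^{2m}\dot e_i^2+r^{2m-2}e_i^2\nu^2,\qquad U=s^{d-2}\dot s^2+t^{d-2}\dot t^2,\qquad Z=s^{a-2}t^{d-a}\dot s^2.$$
These quantities are nonnegative, and
$$s^{a-2}r^{d-a}\dot s^2\le C(U+Z).\tag{3.6}$$

*[Estimate of $\ddot\phi_i$]* We drop the index $i$. Then $u$ is $s^{m-1}t$ or $s^m$, so $|u|\le r^m$ and $|\dot u|\le mr^{m-1}\nu$. The second derivative $\ddot u$ equals
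$$2(m-1)s^{m-2}\dot s\dot t+(m-1)(m-2)s^{m-3}t\dot s^2\qquad\text{or}\qquad m(m-1)s^{m-2}\dot s^2.$$
Each nonzero term contains $\dot s$ and at least $a/2-1$ factors $s$. Thus
$$|\ddot u|\le C|s|^{a/2-1}r^{m-1-a/2}|\dot s|\,\nu.\tag{3.7}$$
Since $x\dot x-u\dot u=x\dot e+e\dot u$, the first two terms of (3.5) have sum at least $6x^2\dot e^2-(12m^2+12m)Y$. The second derivative of $r^{2m}e^2$ is at least
$$2Y+8mr^{2m-2}(s\dot s+t\dot t)e\dot e-2r^{2m}e\ddot u.$$
With $L=4mK_1$ and $T=2Lr^{2m-2}|(s\dot s+t\dot t)e\dot e|$, we obtain
$$\ddot\phi\ge4Y+6x^2\dot e^2-T-(12+2K_1)r^{2m}|e\ddot u|.$$
By (3.7) and (3.6), the last term has absolute value at most $C\sqrt{Y(U+Z)}\le Y+C(U+Z)$.

If $|x|\ge Lr^m$, then $T\le2|x\dot e|\,r^{m-1}|e|\nu\le x^2\dot e^2+Y$. Otherwise $|e|\le(L+1)r^m$. Applying $2L^2\xi^2\le1+C\xi^{d-2}$ to $\xi=s/r$ and $\xi=t/r$ then gives
$$T\le r^{2m}\dot e^2+2L^2r^{2m-4}e^2(s^2\dot s^2+t^2\dot t^2)\le Y+CU.$$
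In both cases there is a constant $C_1$ with
$$\ddot\phi_i\ge2Y_i-C_1(U+Z),\qquad i=1,2.\tag{3.8}$$

*[Convexity of $g$]* Since $m-a\in\{0,1\}$,
$$\ddot\chi=a(a-1)Z+2a(m-a)s^{a-1}t^{d-a-1}\dot s\dot t-6mt^{3m-1}\dot t\dot e_2-3m(3m-1)t^{3m-2}\dot t^2e_2.$$
Each of the last three terms contains the factor $t^{2m-1}\dot t$, whose square is at most $U$. Up to constants, the remaining factors are $s^{a-1}t^{2m-a}\dot s$, $t^m\dot e_2$ and $t^{m-1}e_2\dot t$. Their squares are at most $C(U+Z)$, $Y_2$ and $Y_2$, respectively. As $a\ge2$, it follows that
$$\ddot\chi\ge2Z-C\sqrt{U(U+Z+Y_2)}.$$
Take $K_2=C_1+1$. Then $K_2\ddot\chi\ge(2C_1+1)Z-Y_2-C_2U$ for some $C_2>0$. Together with (3.8), this gives
$$\ddot g\ge\big(d(d-1)K_3-2C_1-C_2\big)U.$$
Fix $K_3>\max\{2C_1+C_2,\ K_2^2/(4K_1)\}$. Then $g$ is convex.

*[The hyperplane $s=\beta$]* On this hyperplane,
$$g-K_3\beta^d\ge K_1r^{2m}(e_1^2+e_2^2)-K_2t^{2m}r^m|e_2|+K_3t^{4m}.$$
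The right side is positive unless $t=e_1=e_2=0$, and both sides vanish there. So these equations define the unique minimizer $y$, whose first coordinate is $0$.

On the line $e_1=e_2=0$ in the hyperplane, we have $g-g(y)=K_3t^d$ and $x_1=\beta^{m-1}t$. In particular $g$ has degree $d$. Taking $t=(\Delta/K_3)^{1/d}$ proves the theorem with $\epsilon=K_3^{-1/d}$. □

This leaves the question of uniformity in degree six. There $q(x,\rho t)$ has too high a degree if $\rho$ is a variable. We instead introduce variables for $\rho^3,\dots,\rho^6$ and penalize the quadratic relations between them.

**Theorem 3.4** *There are a convex polynomial $g$ of degree six on $\mathbb R^7$ and parallel planes $P_\rho$, $\rho\ge1$, such that $g$ has a unique minimizer $y_\rho$ on $P_\rho$, and some points $x_\rho\in P_\rho$ satisfy*
$$\|x_\rho-y_\rho\|\ge1,\qquad g(x_\rho)-g(y_\rho)\to0\quad(\rho\to\infty).$$
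*Hence, for this $g$ and a suitable $A$, no pair $\tau,\delta>0$ makes (1.1) valid for all feasible $b,\lambda$.*

*Proof* The variables are $x$, $t$ and $p=(z,w)$, where $z=(z_3,z_4,z_5,z_6)$. Put
$$r_1=z_6-z_3^2,\qquad r_2=z_4^2-z_3z_5,\qquad r_3=z_4z_5-z_3z_6,\qquad R=r_1^2+r_2^2+r_3^2,$$
$$\eta=\|z\|^2-w,\qquad\ell=z_5x-z_6t,\qquad\omega=(1+\|p\|^2)^{1/2},$$
and define
$$\Phi=x^4+x^2t^2-4z_3xt^3+3z_4t^4+\ell^2,\qquad\Psi=t^6+\eta t^4+\eta^2t^2+(1+R)t^2.$$
In this proof let
$$Y=t^2\dot x^2+x^2\dot t^2,\qquad U=(1+t^4+R)\dot t^2+t^4\|\dot z\|^2,\qquad Z=\omega^4\|\dot p\|^2.$$
We shall prove
$$\ddot\Psi\ge\tfrac12U-CZ,\qquad\ddot\Phi\ge-C(U+Z).\tag{3.9}$$

The second derivative of $\omega^6$ is at least $6Z$. So (3.9) shows that the sextic $g=\Phi+K_1\Psi+K_2\omega^6$ is convex when first $K_1$ and then $K_2$ is taken large. Let $P_\rho$ be the plane on which $z_j=\rho^j$ and $w=\sum_{j=3}^6\rho^{2j}$. There $R=\eta=0$, the value of $\omega$ is constant, and
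$$g-K_2\omega^6=q(x,\rho t)+x^2t^2+\rho^{10}(x-\rho t)^2+K_1(t^6+t^2).$$
This is nonnegative and vanishes only at $(x,t)=(0,0)$. Its value at $(1,1/\rho)$ tends to $0$. Thus the theorem follows from (3.9).

*[Estimate of $\ddot\Psi$]* The second derivative of $t^6+\eta t^4+\eta^2t^2$ is
$$(30t^4+12\eta t^2+2\eta^2)\dot t^2+8(t^3+\eta t)\dot t\dot\eta+2t^2\dot\eta^2+(2t^4+4\eta t^2)\|\dot z\|^2.$$
We use the inequalities
$$8t^3\dot t\dot\eta+2t^2\dot\eta^2\ge-8t^4\dot t^2,\qquad8|\eta t\dot t\dot\eta|\le|\eta|t^2\dot t^2+16|\eta|\dot\eta^2,$$
$$22t^4-13|\eta|t^2+2\eta^2\ge\tfrac78t^4,\qquad2t^4+4\eta t^2\ge t^4-4\eta^2.$$
Since $|\eta|\le C\omega^2$ and $|\dot\eta|\le C\omega\|\dot p\|$, that second derivative is at least $\frac78t^4\dot t^2+t^4\|\dot z\|^2-CZ$.

Next, $|\dot R|\le C\sqrt R\,\omega\|\dot z\|$ and $|\ddot R|\le C\omega^2\|\dot z\|^2$. So the second derivative of $(1+R)t^2$ is at least
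$$(1+R)\dot t^2-Ct^2\omega^2\|\dot z\|^2\ge(1+R)\dot t^2-\tfrac12t^4\|\dot z\|^2-CZ.$$
Adding the two estimates gives the first part of (3.9).

*[Estimate of $\ddot\Phi$]* Call a term *negligible* if, for every $\epsilon>0$, its absolute value is at most $\epsilon Y+C_\epsilon(U+Z)$. Each of
$$\dot t,\quad t\dot t,\quad t^2\dot t,\quad\sqrt R\,\dot t,\quad t^2\|\dot z\|,\quad\omega^2\|\dot p\|$$
has square at most $U+Z$. A product of two of these is negligible, and so is a product of one of them with $t\dot x$ or $x\dot t$. Put
$$\zeta=8t\dot t+4z_5\dot z_5,\qquad J(\alpha,\alpha')=12x^2\dot x^2-24\alpha t\dot t(t\dot x+x\dot t)+36\alpha't^2\dot t^2.$$
Then $\zeta^2\le C(U+Z)$, and differentiation gives
$$\ddot\Phi=2Y+2\dot\ell^2+x\dot x\zeta+J(z_3,z_4)+\mathcal N,\tag{3.10}$$
with the negligible remainder
$$\mathcal N=-8t^2\dot z_3(t\dot x+3x\dot t)+24t^3\dot z_4\dot t-4z_5\dot z_6x\dot t-4z_6\dot z_5t\dot x+4z_6\dot z_6t\dot t.$$
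Let $\Lambda=1+|x|+t^2+\sqrt R$. The term $\Lambda t^2\dot t^2$ is negligible. By the arithmetic–geometric mean inequality,
$$(z_3-\alpha)^2+|z_4-\alpha'|\le C\Lambda\ \Longrightarrow\ J(z_3,z_4)-J(\alpha,\alpha')\text{ is negligible}.\tag{3.11}$$
We distinguish two cases, using a large absolute constant $C_0\ge1$ that is fixed in the first.

*Case 1: $z_3^2>C_0\Lambda$.* Let $\xi$ be the real cube root of $z_3$, so $|\xi|\ge1$. Write $z_j=\xi^ja_j$ and $\delta=\sqrt R/\xi^6<1/C_0$. The numbers $|a_6-1|$, $|a_4^2-a_5|$ and $|a_4a_5-a_6|$ are at most $\delta$. Hence $|a_4^3-1|\le(|a_4|+2)\delta$. Since $a_4^2+a_4+1\ge(|a_4|+2)/4$, we get $|a_4-1|\le4\delta$. Thus $a_j=1+O(\delta)$ for all $j$, with absolute implied constants.

For large $C_0$, the number $\rho:=z_6/z_5$ is therefore well defined and equals $\xi(1+O(\delta))$. So
$$(z_3-\rho^3)^2+|z_4-\rho^4|\le C\xi^6\delta\le C\Lambda.$$
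By (3.11) we may replace $J(z_3,z_4)$ in (3.10) by $J(\rho^3,\rho^4)$. Put $\vartheta=z_5\dot x-z_6\dot t$. Identity (3.5), with $u=\rho t$ and $\rho$ held constant, reads
$$J(\rho^3,\rho^4)=12(x\dot x-\rho^2t\dot t)^2+\frac{24\rho^2t}{z_5}\,\vartheta\,x\dot t-\frac{24\rho^3}{z_5}\,\vartheta\,t^2\dot t.$$
Since $t^2<\xi^6/C_0$, we can fix $C_0$ so that $|24\rho^2t/z_5|\le1$. Also $|\rho^3/z_5|\le C$. Hence
$$J(\rho^3,\rho^4)\ge12(x\dot x-\rho^2t\dot t)^2-\vartheta^2-\tfrac12Y-CU.$$
We have $\dot\ell=\vartheta+\dot z_5x-\dot z_6t$ and $|x|,|t|\le\Lambda\le\omega^2$, so $2\dot\ell^2\ge\vartheta^2-CZ$. Finally,
$$x\dot x\zeta=(x\dot x-\rho^2t\dot t)\zeta+8\rho^2t^2\dot t^2+4\rho^2z_5\dot z_5t\dot t,$$
and the last term is negligible because $|\rho^2z_5|\le C|\xi|^7\le Cz_6^2\le C\omega^2$. Substituting these estimates into (3.10) gives $\ddot\Phi\ge\frac32Y-\zeta^2/48$ up to a negligible term. Thus $\ddot\Phi\ge-C(U+Z)$.

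*Case 2: $z_3^2\le C_0\Lambda$.* The identity
$$z_4^3=z_3^4+z_3^2r_1+z_4r_2+z_3r_3$$
gives $|z_4|^3\le\Lambda|z_4|+C\Lambda^2$, and so $|z_4|\le C\Lambda$. By (3.11) we may replace $J(z_3,z_4)$ by $J(0,0)=12x^2\dot x^2$. Then $\ddot\Phi\ge2Y-\zeta^2/48$ up to a negligible term. This completes the proof of (3.9). □

Adding $w^d$ to this sextic gives the same failure in every even degree $d>6$. Convex polynomials of odd degree greater than one do not exist. So four is the largest degree in which a constant independent of $b$ is always available.

## 4 Conclusions and remarks

We have extended the global error bounds of [7] from a fixed system to all right-hand sides and all feasible levels. For convex functions in the class of Definition 2.1, the constant is independent of the level and grows at most like $\|b\|^{\max\{d/4-1,0\}}$. For nonconvex ones, any further growth is caused by local minimizers that are not global.

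This rate is exact for $d=2$ and for every multiple of four. We have not determined the exact rate for $d=6,10,14,\dots$. For $d=6$, Theorem 3.4 shows that the constant can be unbounded. For $d=10,14,\dots$, adding $s^d$ to the polynomial of degree $d-2$ in Theorem 3.3 and taking $\Delta=1$ shows that the optimal power of $\|b\|$ lies between $d/4-3/2$ and $d/4-1$. Closing this gap is an open problem.

## References

1. Belousov, E.G., Klatte, D.: A Frank–Wolfe type theorem for convex polynomial programs. Comput. Optim. Appl. **22**, 37–48 (2002)
2. Borwein, J.M., Li, G., Yao, L.: Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. SIAM J. Optim. **24**, 498–527 (2014)
3. Bruna, J., Nagel, A., Wainger, S.: Convex hypersurfaces and Fourier transforms. Ann. Math. **127**, 333–365 (1988)
4. Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34**, 251–264 (1986)
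5. Dragomir, R.-A., Nesterov, Y.: Convex quartic problems: homogenized gradient method and preconditioning. arXiv:2306.17683 (2023)
6. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
7. Li, G.: Global error bounds for piecewise convex polynomials. Math. Program. **137**, 37–64 (2013)
8. Li, W.: Error bounds for piecewise convex quadratic programs and applications. SIAM J. Control Optim. **33**, 1510–1529 (1995)
9. Luo, Z.Q., Tseng, P.: On the linear convergence of descent methods for convex essentially smooth minimization. SIAM J. Control Optim. **30**, 408–425 (1992)
10. Ngai, H.V.: Global error bounds for systems of convex polynomials over polyhedral constraints. SIAM J. Optim. **25**, 521–539 (2015)
11. Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025)
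12. Yang, W.H.: Error bounds for convex polynomials. SIAM J. Optim. **19**, 1633–1647 (2008)
13. Yi, M., Li, G., Pong, T.K.: Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997 (2026)
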